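# Sums of few squares with sublevel sets of minimal volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $n$-variate sums of squares of degree $d$ whose Gram matrix has bounded orthogonally invariant norm, the sublevel set of least volume is a ball. We ask what happens when only $r$ squares are allowed. If $d\equiv2\pmod 4$ and $r<n$, the Borsuk–Ulam theorem rules out the ball. We find the resulting loss to leading order as $d\to\infty$, for all invariant norms at once. Measured as a relative increase of the norm, it is $\frac{n-r}{(r-2)d}$ for $r\ge3$, it is $\frac{(n-2)\log d}{2d}$ for $r=2$, and it is a constant multiple of $d^{-1/2}$ for $r=1$. We also identify the limit of the optimal solutions.

## Introduction

The Euclidean ball $\mathrm B_n$ is the sublevel set $\{f\le1\}$ of the form $f=|x|^d$, for every even $d$. If $4$ divides $d$, this form is a single square. Otherwise it is the sum of the $n$ squares of $x_i|x|^{d/2-1}$. No shorter representation exists, since fewer than $n$ forms of odd degree always have a common nontrivial real zero.

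Lasserre [Las16] proposed to minimize the volume of $\{f\le 1\}$ under a bound on a norm of $f$ or of its Gram matrix. One of his motivations was parsimony, as a bound on the trace of the Gram matrix is the usual convex substitute for a bound on the number of squares. Kozhasov and Lasserre [KL19] proved that a ball is optimal for every orthogonally invariant norm. Later work concerns complete monotonicity and finiteness of the volume [KL22], and intrinsic volumes [LN25]. These extremal problems are convex, so their solutions inherit the symmetry of the norm.

It is then natural to bound the number of squares itself. How much is lost when there are too few squares to describe a ball, and what replaces the ball? To our knowledge this question has not been considered.

### Contribution

We answer it in large degree $d\equiv2\pmod4$, for every number $r<n$ of squares and every invariant norm.

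- We determine exactly when the minimal volume is finite, and we find the sharp asymptotics of the loss. There are three regimes: $r=1$, $r=2$ and $r\ge3$.
- We show that optimal $r$-tuples of forms, viewed as maps on the sphere, approach a normalized orthogonal projection $Px/|Px|$. For $r=2$ we prove this for their Jacobians.

The case $r=1$ is the odd-degree counterpart of the theorem of [KL19] on the Bombieri norm. Along the way we correct the optimal value given in [KL19] for unrestricted sums of squares.

The proofs rest on the fact that the Bombieri norm behaves like the norm of a backward heat flow on the sphere. This turns the three regimes into a phase transition problem [MM77, FM00], a Ginzburg–Landau problem [JS02, ABO05, CDO22] and a harmonic map problem.

For the last of these we prove a sharp energy version of the Borsuk–Ulam theorem, with its equality case. The minimality of $x/|x|$ and $Px/|Px|$ under their own boundary conditions is known [BCL86, CG89], see also [Li26], and Croke [Cro87] proved the minimality of the identity of projective space. We assume only oddness. We use the coarea argument of [ABL88], the averaging argument of [CG89], and the combination of the Borsuk–Ulam and Crofton theorems described in [AHK16].

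## 1. Main results

Let $n\ge2$ and $d=2k$. Let $\mathcal F_{k,n}$ be the space of real $n$-ary forms of degree $k$, and let $N$ be its dimension. The rescaled monomials $\binom k\beta^{1/2}x^\beta$, $|\beta|=k$, are an orthonormal basis for the *Bombieri product*. We write $m(x)$ for the column of these monomials.

A positive semidefinite $N\times N$ matrix $G$ defines the sum of squares $f_G=m^tG\,m$. It has rank at most $r$ exactly when $G=G_s:=\sum_i\vec s_i\vec s_i^{\,t}$ for some $s=(s_1,\dots,s_r)\in\mathcal F_{k,n}^r$, where $\vec s_i$ is the coefficient vector of $s_i$. In that case
$$f_G=|s|^2=s_1^2+\dots+s_r^2,\qquad \operatorname{tr}G=\|s\|_B^2:=\sum_i\|s_i\|_B^2 .$$

Let $\sigma$ be the uniform probability measure on $\mathbb S=\mathbb S^{n-1}$. In polar coordinates, a nonnegative form $f$ of degree $d$ satisfies
$$v(f):=\operatorname{vol}\{f\le1\}=\operatorname{vol}(\mathrm B_n)\int_{\mathbb S}f^{-n/d}\,d\sigma. \tag{1.1}$$

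Fix a norm $\|\cdot\|$ on symmetric $N\times N$ matrices that is invariant under conjugation by $O(N)$, and consider the problem
$$\mathbf P_r:\qquad \mathrm{opt}_r=\inf\{v(f_G):\ G\succeq0,\ \|G\|\le1,\ \operatorname{rank}G\le r\}.$$
The infimum is attained, because the feasible set is compact and $v$ is lower semicontinuous by Fatou's lemma. The problem studied in [KL19] is $\mathbf P_N$.

Put $M=\int_{\mathbb S}mm^t\,d\sigma$, and let $\Pi_r$ be an orthogonal projection of rank $r$ in $\mathbb R^N$. For odd $k$ the largest eigenvalue of $M$ is
$$\mu_1=\prod_{i=0}^{(k-1)/2}\frac{2i+1}{2i+n},$$
see Lemma 2.1. For odd $k$ and $1\le r\le n$ we define the *loss factor* $\rho$ by
$$\mathrm{opt}_r=\operatorname{vol}(\mathrm B_n)\left(\rho\,\frac{\|\Pi_r\|}{r\mu_1}\right)^{n/d}. \tag{1.2}$$

We begin with the statements that hold in every degree.

**Theorem 1.1.**

1. *Let $\tau=\max\{\operatorname{tr}(GM):G\succeq0,\ \|G\|\le1\}$. The unique optimal form of $\mathbf P_N$ is $\tau|x|^d$, and $\mathrm{opt}_N=\operatorname{vol}(\mathrm B_n)\,\tau^{-n/d}$.*
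2. *Let $k$ be odd. If $r=n$, then $\rho=1$ and a ball is optimal. If $r<n$, then $\rho>1$, and $\rho$ is finite if and only if $rk>n$.*

**Remark 1.2.** Theorem 1.10 of [KL19] correctly identifies the optimal form of $\mathbf P_N$ as a multiple of $|x|^d$, but gives the factor as $1/\|\mathrm{id}_N\|$. This is not right in general, because $|x|^d$ has other Gram matrices. For example, $(x_1^2+x_2^2)^2$ has a Gram matrix of rank one and trace $2$, while $\operatorname{tr}\mathrm{id}_3=3$. For the Schatten $p$-norm the correct factor is $\tau=\|M\|_{p'}$, where $1/p+1/p'=1$.

To state the main theorem, put
$$W(y)=|y|^2-1-\log|y|^2,\qquad c_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)},$$
and define the absolute constant
$$\kappa=\inf\{K(w):\ w\in C^\infty(\mathbb R),\ w(\pm\infty)=\pm1\},\qquad K(w)=\int_{\mathbb R}\Big(W(w)+\sum_{\ell\ge1}\frac{|w^{(\ell)}|^2}{\ell!}\Big)dt. \tag{1.3}$$
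We will see that $2\le\kappa<\infty$.

**Theorem 1.3.** *Fix $1\le r<n$, and let $d\to\infty$ with $d\equiv2\pmod4$. Uniformly over all $O(N)$-invariant norms,*
$$\rho-1\sim\begin{cases}\dfrac{\kappa\,c_n}{\sqrt d},&r=1,\\[3mm] \dfrac{n-2}{2}\,\dfrac{\log d}{d},&r=2,\\[3mm] \dfrac{n-r}{r-2}\,\dfrac1d,&r\ge3.\end{cases}$$

The optimal solutions have the same limit in all three regimes. For an $r\times n$ matrix $P$ with orthonormal rows, write $u_P(x)=Px/|Px|$.

**Theorem 1.4.** *In the setting of Theorem 1.3, let $G_s$ be optimal for $\mathbf P_r$, and let $u:\mathbb S\to\mathbb R^r$ be the positive multiple of $s$ with $\int|u|^2d\sigma=1$. Every sequence of degrees tending to infinity has a subsequence along which, for some $P$:*

- *if $r=1$, then $u\to u_P$ in $L^2(\mathbb S)$;*
- *if $r=2$, then the Jacobians $du_1\wedge du_2$ converge as distributions to that of $u_P$, which is $\pi$ times the current of integration over the oriented great sphere $\mathbb S\cap\ker P$;*
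- *if $r\ge3$, then $u\to u_P$ in $H^1(\mathbb S)$.*

For $r\ge3$ both theorems depend on the following quantitative Borsuk–Ulam theorem.

**Theorem 1.5.** *Let $3\le r<n$. Every odd map $u\in H^1(\mathbb S^{n-1};\mathbb S^{r-1})$ satisfies*
$$\int_{\mathbb S}|\nabla u|^2\,d\sigma\ge\frac{(r-1)(n-2)}{r-2},$$
*with equality if and only if $u=u_P$ for some $P$.*

The four theorems are proved in Section 3. We first specialize them to particular norms.

### 1.1. Nuclear norm

For $\|G\|=\operatorname{tr}G$, an optimal matrix of $\mathbf P_N$ has its range in the top eigenspace of $M$. By Lemma 2.1 this space is spanned by $|x|^k$ for even $k$, and by the forms $x_i|x|^{k-1}$ for odd $k$. Theorem 1.1 therefore gives the following.

**Corollary 1.6 (Nuclear norm).** *The optimal Gram matrix of $\mathbf P_N$ has rank $1$ if $4\mid d$, and rank $n$ otherwise. Thus $\mathrm{opt}_r>\mathrm{opt}_N$ exactly when $d\equiv2\pmod4$ and $r<n$, and then $\rho=(\mathrm{opt}_r/\mathrm{opt}_N)^{d/n}$.*

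For this norm, $\rho$ is the factor by which the trace must grow for $r$ squares to do as well as arbitrarily many. Theorem 1.3 covers every case in which the number of squares matters.

### 1.2. Bombieri norm

For $r=1$ and the nuclear norm, $\mathbf P_1$ asks for the least volume of $\{|s|\le1\}$ among forms with $\|s\|_B\le1$. In even degree the answer is a ball. In odd degree we obtain the following.

**Corollary 1.7 (Forms of odd degree).** *For odd $k$, the minimum of $\operatorname{vol}\{|s|\le1\}$ over $s\in\mathcal F_{k,n}$ with $\|s\|_B\le1$ is finite if and only if $k>n$. As $k\to\infty$ it equals*
$$\operatorname{vol}(\mathrm B_n)\,\mu_1^{-n/2k}\left(1+\frac{n\kappa c_n+o(1)}{(2k)^{3/2}}\right).$$
*After suitable rotations, the sets $\{s>0\}\cap\mathbb S$ of optimal forms converge in measure to a hemisphere.*

### 1.3. Probabilistic interpretation of results

Since $\int_{\mathbb R^n}e^{-f}dx=\Gamma(1+n/d)\,v(f)$, problem $\mathbf P_r$ is equivalent by homogeneity to minimizing $\|G\|$ over probability densities $e^{-f_G}$ with $\operatorname{rank}G\le r$. For the nuclear norm, the least trace of such a density is $\rho$ times the least trace without the rank constraint.

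## 2. Preliminaries and auxiliary results

Integrals without an indicated measure are taken over $\mathbb S$ with respect to $\sigma$. We write $\omega_j$ for the volume of $\mathbb S^j$. Then $\omega_{n-2}=c_n\omega_{n-1}$, and $2\pi\omega_{n-3}=(n-2)\omega_{n-1}$ for $n\ge3$. We put
$$\varepsilon=(d+n)^{-1/2},\qquad \alpha=n/k,\qquad \lambda_j=j(j+n-2).$$
The spherical harmonics of degree $j$ form the eigenspace $H_j$ of $-\Delta$ on $\mathbb S$ with eigenvalue $\lambda_j$. We denote by $u_{[j]}$ the component of $u$ in $H_j$. We often use the inequality $W(y)\ge(1-|y|)^2$.

**Lemma 2.1.** *For $0\le j\le k$ with $j\equiv k\pmod 2$, the matrix $M$ acts on $|x|^{k-j}H_j$ as the scalar*
$$\mu_j=\frac{k!\,\Gamma(n/2)}{2^k\,\big(\frac{k-j}2\big)!\;\Gamma\big(\frac{k+j+n}2\big)} .$$
*These numbers decrease strictly with $j$, and $\|s\|_B^2=\sum_j\mu_j^{-1}\|s_{[j]}\|_2^2$. For odd $k$, the ratios $a_j=\mu_1/\mu_j$ satisfy*
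$$\varepsilon^2(\lambda_j-\lambda_1)\le\log a_j\le\frac{\varepsilon^2(\lambda_j-\lambda_1)}{1-\varepsilon^4(2j+n)^2}, \tag{2.1}$$
*where the upper bound is for $j<k$.*

*Proof.* As $m(x)\cdot m(y)=(x\cdot y)^k$, the matrix $M$ acts on forms by $s\mapsto\int(x\cdot y)^ks(y)\,d\sigma(y)$. The Funk–Hecke formula gives its eigenvalues. The formula for $\|s\|_B$ follows from $\int s_i^2=\vec s_i^{\,t}M\vec s_i$. Finally,
$$\log\frac{\mu_j}{\mu_{j+2}}=\log\frac{k+j+n}{k-j}=2\operatorname{artanh}\big(\varepsilon^2(2j+n)\big),\qquad \lambda_{j+2}-\lambda_j=2(2j+n).$$
Summing and using $t\le\operatorname{artanh}t\le t/(1-t^2)$ gives (2.1). ∎

For the rest of this section $k$ is odd. For nonzero $s\in\mathcal F_{k,n}^r$ define the scale-invariant quantity
$$D(s)=\mu_1\|s\|_B^2\Big(\int|s|^{-\alpha}\Big)^{2/\alpha}.$$
For smooth $u:\mathbb S\to\mathbb R^r$ define
$$I_\ell(u)=\int u\cdot(-\Delta)^\ell u,\qquad E_\varepsilon(u)=\int W(u)+\sum_{\ell\ge1}\frac{\varepsilon^{2\ell}}{\ell!}I_\ell(u).$$

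**Lemma 2.2.** *Let $1\le r\le n$.*

1. *If $G_s\ne0$ is optimal for $\mathbf P_r$, then $D(s)\le\rho$. If the components of $s$ are Bombieri-orthogonal and have equal norms, then $\rho\le D(s)$.*
2. *If $u$ is a multiple of $s$ with $\int|u|^2=1$, then*
$$\log\big(1+E_\varepsilon(u)\big)\le\log D(s)+(n-1)\varepsilon^2. \tag{2.2}$$

*Proof.* (1) Choose $r$ orthonormal eigenvectors of $G_s$ whose span contains its range, and average $G_s$ over their cyclic permutations. This gives $\|G_s\|\ge\|\Pi_r\|\operatorname{tr}(G_s)/r$, with equality when the $s_i$ are orthogonal and of equal norm. By (1.1),
$$\big(v(|s|^2)/\operatorname{vol}(\mathrm B_n)\big)^{d/n}=D(s)/(\mu_1\operatorname{tr}G_s).$$
Both claims follow on comparing with (1.2).

(2) We may assume $s=u$ on $\mathbb S$. By (2.1),
$$e^{(n-1)\varepsilon^2}\mu_1\|s\|_B^2\ge\sum_je^{\varepsilon^2\lambda_j}\|u_{[j]}\|_2^2=1+\sum_{\ell\ge1}\frac{\varepsilon^{2\ell}}{\ell!}I_\ell(u).$$
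By Jensen's inequality,
$$\Big(\int|u|^{-\alpha}\Big)^{2/\alpha}\ge\exp\Big(-\int\log|u|^2\Big)=\exp\int W(u)\ge1+\int W(u).$$
Multiply the two inequalities. ∎

The energy $E_\varepsilon$ has a nonnegative density. Let $L_a$ run over the vector fields $x_i\partial_j-x_j\partial_i$, $i<j$. They are skew-adjoint and commute with $\Delta=\sum_aL_a^2$. Hence
$$I_\ell(u)=\int e_\ell(u),\qquad e_\ell(u)=\sum_{a_1,\dots,a_\ell}|L_{a_1}\cdots L_{a_\ell}u|^2.$$
The generator $L$ of the rotations in any $2$-plane is a combination $\sum b_aL_a$ with $\sum b_a^2=1$. So the Cauchy–Schwarz inequality gives
$$e_\ell(u)\ge|L^\ell u|^2. \tag{2.3}$$

To reverse (2.2) we must control functions near their zeros.

**Lemma 2.3.**

1. *If $g$ is a polynomial of degree at most $J\ge1$ and $\max_{\mathbb S}|g|\ge c>0$, then $\int|g|^{-1/(4J)}\le C(n,c)$.*
2. *Let $\mathcal G$ be a compact family of holomorphic functions on a disc containing $[-T,T]$, none identically zero. For some $q>0$, the integral $\int_{-T}^T|g|^{-q}dt$ is bounded on $\mathcal G$. Consequently $\int_{-T}^TW(g)\,dt$ is continuous on $\mathcal G$.*

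*Proof.* (1) On a great circle through a maximum point of $|g|$ we have $|g|=A\prod_i|e^{\mathrm i\theta}-z_i|$, with at most $2J$ factors. Here $A\prod_i(1+|z_i|)\ge c$, and $|e^{\mathrm i\theta}-z|\ge(1+|z|)\,|\sin\frac{\theta-\arg z}2|$. Thus $|g|\ge c\prod_i|\sin\frac{\theta-\arg z_i}2|$. By Hölder's inequality and the integrability of $|\sin|^{-1/2}$, the integral of $|g|^{-1/(4J)}$ over the circle is bounded. Now use polar coordinates about the maximum point.

(2) By Hurwitz's theorem and compactness, each $g$ is on $[-T,T]$ the product of a monic polynomial of uniformly bounded degree and a function uniformly bounded away from zero. Hölder's inequality gives the bound, and uniform integrability gives the continuity. ∎

**Lemma 2.4.** *Let $U=U_\varepsilon:\mathbb R^n\to\mathbb R^r$ be smooth odd maps with $|U_\varepsilon|\to1$ almost everywhere on $\mathbb S$. Suppose that, for constants $C,R,q>0$,*
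$$|\partial_e^\ell U(x)|\le C(R/\varepsilon)^\ell\quad(\ell\ge0,\ |e|=1,\ |x|\le1),\qquad\int|U|^{-q}\le C. \tag{2.4}$$
*Then for large $k$ there are $s\in\mathcal F^r_{k,n}$ with the following property. For every $\eta>0$ there is $\ell_0$ such that*
$$\log D(s)+(n-1)\varepsilon^2\le\int W(U)+(1+\eta)\sum_{\ell=1}^{\ell_0}\frac{\varepsilon^{2\ell}}{\ell!}I_\ell(U)+o(\varepsilon^2). \tag{2.5}$$
*On $\mathbb S$, the tuple $s$ is a Taylor polynomial of $U$ at the origin.*

*Proof.* Take the Taylor polynomial of degree $J=\lceil e^2R/\varepsilon\rceil$. It is odd, and $J<k$ for large $k$. Multiplying its homogeneous parts by powers of $|x|^2$ gives $s\in\mathcal F_{k,n}^r$. By (2.4), $|s-U|\le\delta:=Ce^{-J}$ on $\mathbb S$. Note that $\delta$ is smaller than every power of $\varepsilon$.

For odd $j\le J$ the numbers $t_j=\varepsilon^2\lambda_j$ are bounded. By (2.1), for a suitable $\ell_0$ and all small $\varepsilon$,
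$$a_j-1\le(1+O(\varepsilon^2))(e^{t_j-t_1}-1)\le(1+O(\varepsilon^2))(e^{t_j}-1-t_1)\le(1+\eta)\sum_{\ell=1}^{\ell_0}\frac{t_j^\ell}{\ell!}-t_1.$$
Moreover $\mu_1\|s\|_B^2=\sum_{j\le J}a_j\|U_{[j]}\|_2^2+O(\delta)$ and $\sum_{j\le J}\|U_{[j]}\|_2^2\to1$. Using $\log t\le t-1$, we get
$$\log(\mu_1\|s\|_B^2)\le\int(|U|^2-1)+(1+\eta)\sum_{\ell=1}^{\ell_0}\frac{\varepsilon^{2\ell}}{\ell!}I_\ell(U)-(n-1)\varepsilon^2+o(\varepsilon^2). \tag{2.6}$$

The set $A=\{|U|<\sqrt\delta\}\subset\mathbb S$ has measure $O(\delta^{q/2})$. Since $\alpha\asymp\varepsilon^2$, we have $2\alpha\le1/(4J)$ for large $k$. Lemma 2.3(1), applied to a component of $s$, and the Cauchy–Schwarz inequality give $\int_A|s|^{-\alpha}d\sigma=O(\delta^{q/4})$. Outside $A$ we have $|s|\ge(1-\sqrt\delta)|U|$. Therefore
$$\frac2\alpha\log\int|s|^{-\alpha}\le\frac2\alpha\int(|U|^{-\alpha}-1)+o(\varepsilon^2)\le-\int\log|U|^2+\alpha\int(1+|U|^{-\alpha})\log^2|U|+o(\varepsilon^2).$$
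The last integrand tends to zero almost everywhere and is uniformly integrable by (2.4), so that term is $o(\varepsilon^2)$. Adding (2.6) gives (2.5). ∎

The next lemma concerns the one-dimensional problem (1.3).

**Lemma 2.5.**

1. *We have $2\le\kappa<\infty$. The infimum (1.3) is unchanged if we require $\widehat{w'}\in C_c^\infty(\mathbb R)$, and $K$ is continuous on every segment of such functions.*
2. *Let smooth functions $g_\varepsilon$ converge almost everywhere, on an open interval $I\ni0$, to $\operatorname{sign}$ or to $-\operatorname{sign}$. Then*
$$\liminf_{\varepsilon\to0}\frac1\varepsilon\int_I\Big(W(g_\varepsilon)+\sum_{\ell\ge1}\frac{\varepsilon^{2\ell}}{\ell!}|g_\varepsilon^{(\ell)}|^2\Big)d\theta\ge\kappa .$$

*Proof.* (1) For admissible $w$ we have $K(w)\ge2\int_{\mathbb R}\big|1-|w|\big|\,|w'|\,dt\ge2$. Fix an odd admissible $w_0$ with $\widehat{w_0'}\in C_c^\infty$. Let $X$ be the Hilbert space of real functions $\psi$ with
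$$\sum_{\ell\ge0}\|\psi^{(\ell)}\|_{L^2(\mathbb R)}^2/\ell!=\int_{\mathbb R}e^{\xi^2}|\hat\psi|^2d\xi<\infty.$$
Every admissible $w$ with $K(w)<\infty$ lies in $w_0+X$. The elements of $X$ are entire and vanish at $\pm\infty$. Convergence in $X$ implies convergence in $L^2(\mathbb R)$ and uniform convergence on horizontal strips.

It follows that $K$ is finite and continuous on $w_0+X$. This is clear for the derivative terms. For the potential term, use Lemma 2.3(2) on a large interval, and the bound $W(w)\le C(w-\operatorname{sign})^2$ outside it. Finally, functions with $\hat\psi\in C_c^\infty$ are dense in $X$.

(2) Pass to a subsequence along which the energies converge to the lower limit, which we may assume finite. Fix a compact interval $I'\subset I$ with $0$ in its interior. The $\varepsilon$-neighbourhood of any point of $I'$ where $|g_\varepsilon|\le1/2$ carries energy at least $c>0$. Indeed, either $|g_\varepsilon|\le3/4$ throughout it, or $g_\varepsilon$ varies there by at least $1/4$. So $I'\cap\{|g_\varepsilon|\le1/2\}$ is covered by boundedly many intervals of length $O(\varepsilon)$, centred at points $\theta_\varepsilon^i$ of this set.

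After passing to a further subsequence and merging intervals, we may assume that the centres converge and that their mutual distances divided by $\varepsilon$ tend to infinity. We may also assume that each $g_\varepsilon(\theta^i_\varepsilon+\varepsilon t)$ converges in $C^\infty_{\rm loc}(\mathbb R)$ to a function $w_i$. By Fatou's lemma $K(w_i)$ is at most the lower limit. In particular $w_i$ has limits in $\{\pm1\}$ at both ends of the line.

Consider the centres that tend to $0$. For these, the two limits of $w_i$ are the signs of $g_\varepsilon$ on the two adjacent gaps between intervals. The two outermost gaps have opposite signs. Hence some $w_i$ has opposite limits, and $K(w_i)\ge\kappa$. ∎

Below, $\Sigma$ denotes a great $2$-sphere in $\mathbb S$. "Almost every $\Sigma$" refers to the invariant probability measure.

**Lemma 2.6.** *Let $n\ge3$, and let $Z=-Z\subset\mathbb S$ be a countably $(n-3)$-rectifiable Borel set that meets almost every $\Sigma$. Then $\mathcal H^{n-3}(Z)\ge\omega_{n-3}$. If equality holds, $Z$ is a great $(n-3)$-sphere up to a null set.*

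*Proof.* The case $n=3$ is trivial, so let $n\ge4$. By Crofton's formula the mean of $\#(Z\cap\Sigma)$ is $2\mathcal H^{n-3}(Z)/\omega_{n-3}$. This gives the inequality. If equality holds, almost every $\Sigma$ meets $Z$ in exactly one antipodal pair.

After discarding a null set, each $x\in Z$ is a density point of $Z$ in a $C^1$ submanifold $Y_x$ of dimension $n-3$, taken from a countable family. Put $V_x=\operatorname{span}(x,T_xY_x)$.

Suppose that $x,y\in Z$ satisfy $y\notin V_x$ and $x\notin V_y$. For generic $z$, the space $\operatorname{span}(x,y,z)$ is transversal to both $V_x$ and $V_y$. Send each nearby $\Sigma$ to its intersection points with $Y_x$ and $Y_y$ near $x$ and $y$. This map is a submersion, since $(x',y')\mapsto\operatorname{span}(x',y',z)$ is a right inverse. So the spheres meeting $Z$ in two antipodal pairs have positive measure, a contradiction.

Thus $y\in V_x$ or $x\in V_y$ for all $x,y\in Z$. By Fubini's theorem, some $V=V_x$ meets $Z$ in a set of positive measure. At almost every $x'\in Z\cap V$ we have $V_{x'}=V$. If there were $y\in Z\setminus V$, then $V_y\cap V$ would be a proper subspace of $V$. We could then choose such an $x'$ outside $V_y$, and the pair $x',y$ would contradict the above. Hence $Z\subset V$. ∎

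We will also use two known theorems.

**Theorem A** ([SU82]). *A locally energy-minimizing map from an $m$-dimensional Riemannian manifold to a round sphere is smooth outside a closed set of Hausdorff dimension at most $m-3$.*

**Theorem B** ([CDO22, Theorem C], after [JS02, ABO05]). *Let $Y$ be a closed connected oriented Riemannian manifold of dimension $m\ge3$. Let $u_\eta\in H^1(Y;\mathbb R^2)$ satisfy*
$$\mathrm{GL}_\eta(u_\eta):=\int_Y\Big(\frac12|\nabla u_\eta|^2+\frac{(1-|u_\eta|^2)^2}{4\eta^2}\Big)d\mathrm{vol}=O(|\log\eta|)\qquad(\eta\to0).$$
*Along a subsequence, the Jacobians of $u_\eta$ converge in $W^{-1,q}$, $1\le q<m/(m-1)$, to $\pi J_*$. Here $J_*$ is dual to an integer rectifiable $(m-2)$-cycle, and $\pi|J_*|(Y)\le\liminf\mathrm{GL}_\eta(u_\eta)/|\log\eta|$.*

Applying Theorem B to $\mathbb S^2\times\mathbb S^1$ shows that it also holds for $Y=\mathbb S^2$.

## 3. Proof of main results

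### Proof of Theorem 1.1

(1) For feasible $G\ne0$, formula (1.1) and Jensen's inequality give
$$v(f_G)\ge\operatorname{vol}(\mathrm B_n)(\operatorname{tr}GM)^{-n/d}\ge\operatorname{vol}(\mathrm B_n)\,\tau^{-n/d}.$$
Equality holds throughout exactly when $f_G=\tau$ on $\mathbb S$. The group $O(n)$ acts orthogonally on $\mathcal F_{k,n}$ and commutes with $M$. Averaging a maximizer of $\operatorname{tr}(GM)$ over this group gives a feasible matrix with $f_G=\tau|x|^d$.

(2) By Lemma 2.1 and Jensen's inequality, $D(s)\ge1$, and equality requires $|s|$ to be constant on $\mathbb S$. For $r=n$, the tuple $s=x|x|^{k-1}$ has $D(s)=1$, so $\rho=1$ by Lemma 2.2(1). For $r<n$, every $s$ vanishes somewhere on $\mathbb S$ by the Borsuk–Ulam theorem, so $\rho>1$.

Let $r<n$ and write $x'=(x_1,\dots,x_r)$. If $\alpha<r$, then $s=x'|x|^{k-1}$ has $\int|s|^{-\alpha}<\infty$. Suppose that $\alpha\ge r$. Any $s$ is Lipschitz on $\mathbb S$ and has a zero on every great $r$-sphere. So the integral of $|s|^{-\alpha}$ diverges on each of these spheres, and hence on $\mathbb S$. ∎

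### Proof of Theorem 1.5

The map $x'/|x'|$ has energy density $(r-1)|x'|^{-2}$, and $\int|x'|^{-2}=(n-2)/(r-2)$. So every $u_P$ gives equality.

*The inequality for $r=3$.* By the direct method there is an energy minimizer $u$ among odd maps. It is locally minimizing, since a modification in a small cap can be mirrored in the opposite cap. By Theorem A it is smooth on a symmetric open set $\Omega$ whose complement has dimension at most $n-4$. Thus $\Omega$ is connected and contains almost every $\Sigma$. On $\Omega$ the map $u$ is harmonic, hence real analytic.

A continuous odd map $\Sigma\to\mathbb S^2$ is onto, by the Borsuk–Ulam theorem. So Lemma 2.6 applies to $Z_y=\Omega\cap u^{-1}\{y,-y\}$ for every regular value $y$. Let $\operatorname{Jac}u$ be the product of the two singular values of $du$. By Sard's theorem and the coarea formula,
$$\omega_{n-1}\int|\nabla u|^2\ge2\int_\Omega\operatorname{Jac}u\;d\mathcal H^{n-1}=\int_{\mathbb S^2}\mathcal H^{n-3}(Z_y)\,d\mathcal H^2(y)\ge4\pi\omega_{n-3}=2(n-2)\omega_{n-1}.$$

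*Equality for $r=3$.* Equality holds throughout this chain for every minimizer $u$. Therefore:

- (a) the two singular values of $du$ coincide on $\Omega$;
- (b) for almost every $y$, the manifold $Z_y$ is a subset of full measure in a great $(n-3)$-sphere.

Extend $u$ to be homogeneous of degree $0$, and choose $x_0\in\Omega$ where $du$ has rank $2$. Let $z$ be a conformal coordinate near $u(x_0)$, and put $\zeta=z\circ u$ near $x_0$. Let $\phi(z)\in\mathbb C^n$ be the value of $\nabla\zeta$ along a smooth local section of $\zeta$ through $x_0$. By (a), $\phi\cdot\phi=0$ for the bilinear dot product. Put
$$V(z)=\{x\in\mathbb R^n:\phi(z)\cdot x=0\}.$$
For almost every $z$, this space is the span of the great sphere in (b). By continuity, all fibres of $\zeta$ near $x_0$ are open subsets of the spaces $V(z)$. Differentiating $\phi(\zeta(x))\cdot x=0$ gives
$$\phi+(\phi_z\cdot x)\nabla\zeta+(\phi_{\bar z}\cdot x)\nabla\bar\zeta=0 .$$
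The vector $\nabla\zeta$ is isotropic and lies in $\operatorname{span}(\phi,\bar\phi)$. It is therefore a multiple of $\phi$ or of $\bar\phi$, and by continuity it is a multiple of $\phi$. Hence $\phi_z\cdot x\ne0$ and $\phi_{\bar z}\cdot x=0$ on the fibre. The latter gives $\phi_{\bar z}\in\operatorname{span}(\phi,\bar\phi)$, and then $\phi_{\bar z}\cdot\phi=0$ gives $\phi_{\bar z}\in\mathbb C\phi$. After dividing $\phi$ by one of its coordinates, we may assume that it is holomorphic.

We claim that the nonzero real linear map $V(z)\to\mathbb C$, $x\mapsto\phi'(z)\cdot x$, has rank one. Suppose it has rank two at $z_0$. Then it vanishes nowhere on some great circle in $V(z_0)$. By the implicit function theorem, the equation $\phi(z)\cdot x=0$ defines an even submersion $z=\tilde\zeta(x)$ on a connected symmetric neighbourhood $O\subset\mathbb S$ of this circle. Let $\tilde u:O\to\mathbb S^2$ be the corresponding smooth map. By (b) and Fubini's theorem, $u=\pm\tilde u$ almost everywhere on $O$. Then $u\cdot\tilde u$ is an $H^1$ function on $O$ with values $\pm1$, so it is constant. It is also odd, which is absurd.

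By the claim, $\operatorname{span}(\phi,\bar\phi,\phi')$ is three-dimensional and contains $\overline{\phi'}$. This bundle is therefore stable under conjugation and under $\partial_{\bar z}$, hence also under $\partial_z$. So it is constant, equal to the complexified row space of a $3\times n$ matrix $P$ with orthonormal rows.

The derivatives of $u$ along $\ker P$ thus vanish near $x_0$, and by analyticity they vanish on $\Omega$. Hence $u=g\circ u_P$ for an odd map $g:\mathbb S^2\to\mathbb S^2$. Restricting to a generic $\Sigma$ shows that $g$ is analytic. By (a) it is holomorphic or antiholomorphic. The energy of $u$ is then $2(n-2)|\deg g|$, so $g$ is a conformal diffeomorphism. As it commutes with the antipodal map, it is orthogonal.

*The case $r>3$.* For a random $3\times r$ matrix $Q$ with orthonormal rows, put $u^Q=Qu/|Qu|$. The mean of $\int|\nabla u|^2|Qu|^{-2}$ is finite, so $u^Q$ is an odd $H^1$ map for almost every $Q$. By rotation invariance, the mean of $|\nabla u^Q|^2$ at a point is a constant multiple of $|\nabla u|^2$. Testing on the identity of $\mathbb S^{r-1}$ shows that the constant is $2(r-2)/(r-1)$. The inequality now follows from the case $r=3$.

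If equality holds, almost every $u^Q$ is a normalized projection. Choose orthonormal coordinates in $\mathbb R^r$ in which this holds for all coordinate triples. Then $\operatorname{sign}u_i=\operatorname{sign}(p_i\cdot x)$ for unit vectors $p_i$, each determined by $u_i$. These vectors are orthonormal, and $u_i/u_j=(p_i\cdot x)/(p_j\cdot x)$. Thus $u=u_P$, where $P$ has rows $p_i$. ∎

### Proof of Theorems 1.3 and 1.4

Put
$$\gamma_\varepsilon=\begin{cases}\kappa c_n\,\varepsilon,&r=1,\\ (n-2)\,\varepsilon^2\log(1/\varepsilon),&r=2,\\ \frac{(r-1)(n-2)}{r-2}\,\varepsilon^2,&r\ge3.\end{cases}$$
Since $\varepsilon^2\sim1/d$ and $\frac{(r-1)(n-2)}{r-2}-(n-1)=\frac{n-r}{r-2}$, Theorem 1.3 is equivalent to
$$\log\rho+(n-1)\varepsilon^2=(1+o(1))\gamma_\varepsilon. \tag{3.1}$$
The norm may be chosen arbitrarily in each degree, and this gives the uniformity.

**Upper bound for $r\ge2$.** Let $h(y)=y/|y|$ on $\mathbb R^r$. Let $\varphi$ be a radial Schwartz function of integral $1$ with compactly supported Fourier transform. Put $w=\varphi*h$ and $U(x)=w(x'/\varepsilon)$.

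Taylor's formula for $h$ within distance $|y|/2$ of $y$, together with the evenness and rapid decay of $\varphi$, gives
$$\nabla^\ell w(y)=\nabla^\ell h(y)+O_\ell(|y|^{-\ell-2})\qquad(|y|\ge1,\ \ell\ge0).$$
In particular $W(w(y))=O(|y|^{-4})$ for large $|y|$. The map $w$ is $O(r)$-equivariant, so $w(y)=g(|y|)\,y/|y|$ for a nonzero entire function $g$. Hence $|w|^{-q}$ is locally integrable for small $q$. Together with Bernstein's inequality, this verifies the hypotheses of Lemma 2.4.

The resulting tuple $s$ is $O(r)$-equivariant, so the matrix of Bombieri products of its components is scalar. By Lemma 2.2(1), $\rho\le D(s)$.

Let $R_\varepsilon=\varepsilon^4\int(\varepsilon+|x'|)^{-4}$. This is $O(\varepsilon^2)$ for $r=2$ and $o(\varepsilon^2)$ for $r\ge3$. The estimates above give $e_\ell(U)=O_\ell((\varepsilon+|x'|)^{-2\ell})$ and
$$\int W(U)=O(R_\varepsilon),\qquad\varepsilon^{2\ell}I_\ell(U)=O_\ell(R_\varepsilon)\quad(\ell\ge2),$$
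$$\varepsilon^2I_1(U)=(r-1)\varepsilon^2\int_{|x'|\ge\varepsilon}|x'|^{-2}d\sigma+O(R_\varepsilon).$$
The variable $|x'|^2$ has the beta distribution with parameters $r/2$ and $(n-r)/2$. So the last integral is $(n-2)\log(1/\varepsilon)+O(1)$ for $r=2$, and it tends to $(n-2)/(r-2)$ for $r\ge3$. Letting $\eta\to0$ in (2.5) gives the upper bound in (3.1).

**Upper bound for $r=1$.** Let $w$ be admissible in (1.3), with $\widehat{w'}\in C_c^\infty$. It need not be odd, so let $w_{\rm o}$ and $w_{\rm e}$ be its odd and even parts, and put $w_\theta=w_{\rm o}+\theta w_{\rm e}$. Then $K(w_{\pm1})=K(w)$. Choose an odd polynomial $\chi$ with $|\chi|\le1$ on $[-1,1]$, and define the odd function
$$U(x)=w_{\rm o}(x_1/\varepsilon)+\chi(x_2)\,w_{\rm e}(x_1/\varepsilon).$$
Bernstein's inequality and the Leibniz rule give the derivative bounds in (2.4).

Write points of $\mathbb S$ as $(\varepsilon t,\sqrt{1-\varepsilon^2t^2}\,z)$, with $z=(z_2,\dots,z_n)\in\mathbb S^{n-2}$. If $\sigma'$ is the uniform probability measure on $\mathbb S^{n-2}$, then
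$$d\sigma=c_n\varepsilon(1-\varepsilon^2t^2)^{(n-3)/2}\,dt\,d\sigma'(z).$$
For some $T$ we have $|U|\ge1/2$ whenever $|t|\ge T$. On a disc containing $[-T,T]$, the functions $t\mapsto U$, indexed by $z$ and small $\varepsilon\ge0$, form a compact holomorphic family. None of them vanishes identically, as each has odd part $w_{\rm o}$. Lemma 2.3(2) therefore gives the integral bound in (2.4).

Since $w'$ and $w_{\rm e}$ are Schwartz functions,
$$\varepsilon^{2\ell}e_\ell(U)=(1-x_1^2)^\ell\,\big|w^{(\ell)}_{\chi(x_2)}(t)\big|^2+O_\ell\big(\varepsilon(1+|t|)^{-4}\big).$$
Also $W(U)$ decays rapidly for $|t|\ge T$, and its integral over $[-T,T]$ converges by Lemma 2.3(2). Lemma 2.2(1) and (2.5) now give
$$\limsup_{\varepsilon\to0}\frac{\log\rho}{\varepsilon}\le c_n\int_{\mathbb S^{n-2}}K(w_{\chi(z_2)})\,d\sigma'(z).$$
Let $\chi\to\operatorname{sign}$ pointwise on $[-1,1]$. The right side tends to $c_nK(w)$, because $K(w_\theta)$ is continuous in $\theta$. By Lemma 2.5(1), taking the infimum over $w$ gives the upper bound in (3.1).

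**Lower bounds and limits.** Let $u=u_\varepsilon$ be as in Theorem 1.4. By Lemma 2.2 and the upper bounds,
$$\log(1+E_\varepsilon(u))\le\log\rho+(n-1)\varepsilon^2\le(1+o(1))\gamma_\varepsilon. \tag{3.2}$$
It remains to prove $E_\varepsilon(u)\ge(1-o(1))\gamma_\varepsilon$ and to examine equality. We pass to subsequences freely.

**The case $r\ge3$.** By (3.2), $u$ is bounded in $H^1$ and $\int(1-|u|)^2\to0$. So $u$ converges weakly to an odd map $u_*\in H^1(\mathbb S;\mathbb S^{r-1})$. By Theorem 1.5 and (3.2),
$$\frac{(r-1)(n-2)}{r-2}\le\int|\nabla u_*|^2\le\liminf\int|\nabla u|^2\le\limsup\frac{E_\varepsilon(u)}{\varepsilon^2}\le\frac{(r-1)(n-2)}{r-2}.$$
Since $E_\varepsilon(u)\ge\varepsilon^2\int|\nabla u|^2$, this proves (3.1). It also shows that $u_*=u_P$ and that the convergence is strong.

**The case $r=2$.** The odd map $\bar u=u/\max(1,|u|)$ satisfies
$$2\varepsilon^2\,\mathrm{GL}_{\sqrt2\varepsilon}(\bar u)\le\omega_{n-1}E_\varepsilon(u).$$
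By (3.2) and Theorem B, its Jacobians converge to $\pi J_*$, where
$$\frac{2\pi|J_*|(\mathbb S)}{\omega_{n-1}}\le\liminf\frac{E_\varepsilon(u)}{\varepsilon^2\log(1/\varepsilon)}\le n-2=\frac{2\pi\omega_{n-3}}{\omega_{n-1}}. \tag{3.3}$$

Write $j(u)=\frac12(u_1du_2-u_2du_1)$, so that $dj(u)$ is the Jacobian. We have
$$\int\big|1-|u|\big|\,|\nabla u|\le E_\varepsilon(u)/(2\varepsilon)\to0. \tag{3.4}$$
Hence $j(u)-j(\bar u)\to0$ in $L^1$, and the Jacobians of $u$ have the same limit $\pi J_*$. Let $Z$ be the rectifiable set carrying $J_*$. We may take $Z=-Z$, since $u$ is odd. We claim that $Z$ meets almost every $\Sigma$.

Let $\beta_\varepsilon$ be the coexact part of $j(\bar u)$. The difference $j(\bar u)-\beta_\varepsilon$ is exact because $n\ge3$. By elliptic estimates, $\beta_\varepsilon$ converges in $L^q$, for some $q>1$, to a form $\beta$ with $d\beta=\pi J_*$. By (3.2), (3.4) and Fubini's theorem, along a subsequence almost every great circle $C$ satisfies
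$$\oint_Cj(\bar u)\to\oint_C\beta,\qquad\int_C\Big((1-|\bar u|)\,|\nabla\bar u|+(1-|\bar u|)^2\Big)d\mathcal H^1\to0.$$
The second limit forces $|\bar u|\to1$ uniformly on $C$. It also gives $\oint_Cj(\bar u)=\pi\deg(\bar u|_C)+o(1)$. The degree of an odd map is odd, so $|\oint_C\beta|\ge\pi$ for almost every $C$.

Now pull back by the submersion $SO(n)\times\mathbb S^2\to\mathbb S$, $(g,y)\mapsto gy$, and slice with respect to $g$ [Fed69, §4.3]. For almost every $\Sigma$, the form $\beta|_\Sigma$ is integrable, and its differential is the slice of $\pi J_*$, a measure carried by $Z\cap\Sigma$. If $Z\cap\Sigma$ is empty, then $\beta|_\Sigma$ is closed, so it integrates to zero over almost every great circle of $\Sigma$. This can happen only for a null set of spheres $\Sigma$, which proves the claim.

By Lemma 2.6, $|J_*|(\mathbb S)\ge\mathcal H^{n-3}(Z)\ge\omega_{n-3}$. So equality holds throughout (3.3), which proves (3.1). Moreover $Z$ is a great sphere and $J_*$ has multiplicity one. Being a boundary, $J_*$ is one of the two orientations of this sphere.

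**The case $r=1$.** Let $\Phi(t)=\int_0^t\big|1-|t'|\big|\,dt'$. By (3.2), the odd functions $\Phi(u)$ are bounded in $W^{1,1}$. Hence $u$ converges almost everywhere and in $L^2$ to an odd function $u_*\in BV(\mathbb S;\{\pm1\})$. Let $\Gamma$ be its jump set, with unit normal $\nu$. Let $\mathfrak m$ be a weak limit of the measures
$$\frac1\varepsilon\Big(W(u)+\sum_{\ell\ge1}\frac{\varepsilon^{2\ell}}{\ell!}e_\ell(u)\Big)\mathcal H^{n-1}.$$

Fix a $2$-plane, with polar angle $\theta$ and rotation field $L=\partial_\theta$. If $y$ denotes the component orthogonal to the plane, then $d\mathcal H^{n-1}=d\theta\,dy$ on $\mathbb S$. On almost every circle $y=\mathrm{const}$, each jump of $u_*$ costs at least $\kappa$ in the limit, by (2.3) and Lemma 2.5(2). Fatou's lemma and the slicing formula for $BV$ functions [AFP00, §3.11], applied on arbitrary open sets, give
$$\mathfrak m\ge\kappa\,|\nu\cdot L|\;\mathcal H^{n-2}|_\Gamma .$$
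At $x\in\Gamma$, the plane spanned by $x$ and $\nu(x)$ has $|\nu\cdot L|=1$. Taking the supremum of the densities over a countable dense set of planes yields $\mathfrak m\ge\kappa\,\mathcal H^{n-2}|_\Gamma$.

Since $u_*$ is odd, the set $\{u_*=1\}$ has measure $1/2$. The spherical isoperimetric inequality gives $\mathcal H^{n-2}(\Gamma)\ge\omega_{n-2}$, with equality only for a hemisphere. Therefore
$$\lim\frac{E_\varepsilon(u)}\varepsilon=\frac{\mathfrak m(\mathbb S)}{\omega_{n-1}}\ge\kappa\,\frac{\mathcal H^{n-2}(\Gamma)}{\omega_{n-1}}\ge\kappa c_n.$$
By (3.2), equality holds throughout. This proves (3.1) and shows that $u_*$ is the sign of a linear form. ∎

## 4. Conclusion

In degrees $d\equiv2\pmod4$ a ball requires $n$ squares. We have found the leading order cost of using $r<n$ squares, for every invariant norm of the Gram matrix. In the limit, the singularities forced on the optimal solutions lie along a linear subspace of codimension $r$.

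These results are asymptotic in the degree. We do not know whether the optimal forms of a fixed degree are invariant under a conjugate of $O(r)\times O(n-r)$, or whether $\kappa$ has a closed form. For $r=2$, convergence of the optimal pairs themselves remains open.
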